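# Sharp error exponents for dependence-robust capture-recapture intervals under bounded heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Capture-recapture (CRC) studies infer the size of a hidden population from the overlap of $k$ incomplete lists. If all individuals are equally catchable, bounds on the odds ratios between lists confine the size to an interval that shrinks linearly as the bounds approach one. We determine what replaces this rule when catchability varies for unrecorded reasons. In a Poisson model for a single table, we assume that capture probabilities on each list vary by at most a known factor $H$. We also assume that each individual's odds ratio between two lists, given up to $\ell-2$ others, lies in $[\eta,\xi]$, where $1/\xi\le\eta\le1\le\xi$. We construct a confidence interval that is valid at every sample size and is defined by linear inequalities in $2k+2$ unknowns.

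Its precision is studied at populations with independent lists of comparable size and proportional capture probabilities of at most $1/2$, in which the expected number of captures has a density bounded below on a fixed range $[a,b]$. As $\xi\downarrow1$, with $\ell$ growing faster than $\log(1/\log\xi)$, the identification set has relative width

$$(\log\xi)^{\kappa+o(1)},\qquad \kappa=\frac4\pi\arctan\sqrt{a/b}.$$

More generally, we find the exact exponent of the shortest valid interval as a joint function of $\xi$, $\ell$ and the expected number $n$ of individuals observed. This holds as $\xi\to1$ and $\ell,n\to\infty$, provided that $k=o(\sqrt n)$ grows faster than the exponent. The proposed interval attains the exponent without knowledge of $a$ or $b$, and the exponent does not depend on $H$.

**Statement of Significance.** Dependence between lists and unequal catchability are two main sources of error in capture-recapture surveys. This paper quantifies their joint effect when both are bounded and the number of lists is large. Heterogeneity changes the sensitivity to dependence from linear to a fractional power: with a tenfold range of catchability, the power is $0.39$. One confidence interval attains the best possible exponent, and a conservative bound on heterogeneity does not reduce that exponent.

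## 1 Introduction

Public health agencies, ecologists and human rights investigators often need the size of a population that no register covers. Capture-recapture (CRC) studies link several incomplete lists and use the pattern of overlap to infer how many individuals every list missed. The data form a $2^k$ table with one unobserved cell, and they say nothing about that cell without further assumptions (Fienberg 1972).

Two assumptions carry most of the weight. One concerns dependence between lists, and the other concerns variation in catchability between individuals (Otis et al. 1978).

Dependence is commonly examined by varying an unidentified interaction parameter (Gerritse et al. 2015; Aleshin-Guendel et al. 2021). Sun et al. (2020) treat it as a problem of partial identification. They bound odds ratios between pairs of lists, leave the remaining dependence unspecified, and derive confidence intervals for the population size. They name two limitations of their analysis: capture probabilities are homogeneous, and knowledge beyond pairs of lists is not used.

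Heterogeneity has mostly been studied under the assumption that lists are independent for each individual. Even then the population size is not identified (Link 2003). Lower bounds follow from moment problems (Harris 1959; Chao 1987; Daley and Smith 2016), but informative upper confidence limits require a restriction on nearly invisible individuals (Mao and Lindsay 2007; Johndrow et al. 2016). When measured covariates explain the heterogeneity, efficient estimators are available (Das et al. 2021; Dulce Rubio and Kennedy 2024).

How much can be learned when dependence is only bounded and heterogeneity is unmeasured? An analyst could tighten the odds ratio bounds, extend them to larger groups of lists, or observe more individuals. We know of no earlier result that determines what these three resources jointly achieve.

In this paper we answer the question at the level of exact exponents. We bound the heterogeneity by a known factor and bound each individual's odds ratios within all groups of at most $\ell$ lists. There are three results.

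1. We give a confidence interval with finite-sample coverage from a single table.
2. We bound from below the length of every valid interval. The bound holds for any number of lists, at every population of the classical multiplicative model whose capture probabilities are at most $1/2$ and whose catchability has a density bounded below on its range. In particular, exact pairwise independence does not identify the size of such a population, however many lists there are.
3. Our interval matches the exponent of this bound as the three resources grow, if the lists have comparable sizes and their number lies in the range given in Theorem 3. The exponent is set by the true range of catchability, not the assumed range.

Several tools are borrowed. Chebyshev polynomials and moment matching were used for support size estimation by Wu and Yang (2019), and recently for binomial mixtures by Zhang et al. (2026), in both cases with independent trials. Linial and Nisan (1990) used Chebyshev polynomials to approximate the probability of a union from low-order intersections. Polyanskiy and Wu (2019) combine duality with complex analysis for related problems about unseen species. Fractional power laws are familiar in analytic continuation (Demanet and Townsend 2019; Brown and Grabovsky 2024). The new step here is to show, in both directions, that odds ratio bounds correspond to a constraint on a complex disc. This yields the exponent $\kappa$ and its interaction with order and sample size.

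## 2 Motivating application

Sun et al. (2020) analyze three lists that together contain 306 people who inject drugs in Brussels. With all pairwise odds ratios in $[1,10]$, their 95% interval is $(436,1310)$. With odds ratios in $[1,5]$, it is $(434,784)$. Knowledge about dependence therefore has considerable value.

Such knowledge often concerns mechanisms, such as referral between services, that act on a given person. The odds ratio in the whole population also reflects differences between people. For example, suppose that two lists are independent for everyone, but that one person in eleven is ten times as catchable as the rest on both lists. When capture is rare, the population odds ratio is close to

$$\frac{(10+100)/11}{\{(10+10)/11\}^2}=3.025.$$

An analyst who correctly rules out referral, and therefore sets the odds ratio to one, will report about a third of the population. We accordingly bound dependence and heterogeneity separately.

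## 3 Setting

A unit has a capture history $S\in\{0,1\}^k$, drawn from its own law $P$. Write $p_r=P(S_r=1)$ and $X=\sum_rS_r$. The unit's *exposure* is its expected number of captures, $\lambda=\sum_rp_r$.

A *population* is a finite measure $\Pi$ on such laws, and its size $M>0$ is the total mass of $\Pi$. As in Sun et al. (2020), we use the Poisson model. We observe one table of independent counts

$$N_s\sim\mathrm{Poisson}(m_s),\qquad m_s=\int P(s)\,d\Pi(P),\qquad s\ne0.$$

The expected number of units observed is $n=\sum_{s\neq0}m_s$. We write $e_j$ for the elementary symmetric polynomial of degree $j$, with $e_0=1$.

Fix constants $0<a<b$, $c_0>0$ and $c_1\ge1$. Two kinds of population appear in our statements about precision. Neither is needed for coverage.

- A population is *balanced* if $1/(c_1k)\le p_r\le c_1/k$ for every unit and list.
- A population is *standard* if lists are independent for each unit and $p_r=\lambda w_r$, where the list efforts $w_r>0$ sum to one and satisfy $bw_r\le1/2$. In addition, the distribution of $\lambda$ under $\Pi/M$ is supported on $[a,b]$ and is at least $c_0$ times Lebesgue measure there.

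Standard populations belong to the classical multiplicative model of list and individual effects (Chao et al. 1992).

## 4 Methods

The analyst specifies an order $\ell\in\{2,\ldots,k\}$, a factor $H\ge1$, and bounds with $1/\xi\le\eta\le1\le\xi<\infty$. This covers positive dependence ($\eta=1$) and dependence of unknown sign ($\eta=1/\xi$).

### 4.1 Partial identification

**Assumption 1 (Dependence of order $\ell$).** For each unit, all cells of every marginal table on at most $\ell$ lists have positive probability. The odds ratio between any two lists, given any capture pattern on any set of at most $\ell-2$ other lists, lies in $[\eta,\xi]$.

**Assumption 2 (Bounded heterogeneity).** On each list, the capture probabilities of any two units differ by a factor of at most $H$.

A population satisfying both assumptions is *admissible*. Dependence among more than $\ell$ lists is unrestricted, and a unit may be easy to find on one list and hard to find on another. The case $H=1$, $\ell=2$ is the model of Sun et al. (2020) with common bounds on all pairs. Every standard population is admissible when $b/a\le H$.

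The identification set $M_I$ consists of the sizes of all admissible populations with the same observable means $(m_s)_{s\ne0}$ as the true one. When $H=1$, Lemma 1 of Sun et al. (2020) gives $\operatorname{diam}(M_I)/M\le\xi/\eta-1$. For general $H$ we use the following consequence of Assumption 1.

**Lemma 1 (Moment inequalities).** Under Assumption 1, every unit satisfies

$$\xi^{-\binom j2}e_j(p)\le\mathbb E\binom Xj\le\xi^{\binom j2}e_j(p),\qquad0\le j\le\ell.$$

With many small lists, $e_j(p)$ is close to $\lambda^j/j!$. The observable table thus determines moments $1,\ldots,\ell$ of the exposure measure up to small relative errors. The population size is its moment of order zero.

To recover that moment, one seeks a polynomial that is large at zero and small on $[a,b]$. Relative errors in the moments are amplified by the polynomial's coefficients. The amplification is measured by its size on the complex disc of radius $b$.

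This leads to an extremal problem. Put

$$\rho=a/b,\qquad\gamma=\min(1,\log\xi),\qquad B=\log(1/\gamma)\in[0,\infty].$$

For $L\ge0$, define, over real polynomials $q$,

$$\Lambda_\rho(L,B)=\max\big\{q(0):\ \deg q\le L,\quad|q|\le1\text{ on }[\rho,1],\quad|q(z)|\le e^B\text{ for }|z|\le1\big\},$$

and let

$$\Psi(L,B)=\lim_{t\to\infty}t^{-1}\log\Lambda_\rho(tL,tB).\tag{1}$$

Three constants describe this function:

$$\kappa=\frac4\pi\arctan\sqrt\rho,\qquad g=\log\frac{1+\sqrt\rho}{1-\sqrt\rho},\qquad g_1=\operatorname{arcosh}\frac{3+\rho}{1-\rho}.$$

**Lemma 2 (The exponent).** The limit (1) exists. The function $\Psi$ is nondecreasing in each argument, homogeneous of degree one, and at least $\log\Lambda_\rho$. Moreover,

$$g\min(L,B/g_1)\le\Psi(L,B)\le\min(gL,\kappa B).\tag{2}$$

In particular, $\Psi(L,B)=gL$ when $B\ge g_1L$. At the other extreme, for $B>0$, $\Psi(L,B)/B\to\kappa$ as $L/B\to\infty$.

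**Theorem 1 (Width of the identification set).** Fix $H\ge b/a$, and let the true population be standard.

(i) For every $\epsilon>0$ there is a $c>0$, depending only on $a,b,c_0,\epsilon$, with the following property. For all $k,\ell,\eta,\xi$, the set $M_I$ contains a point on each side of $M$ at distance at least

$$cM\exp\{-(1+\epsilon)\Psi(\ell,B)\}.$$

(ii) Along any sequence of balanced standard populations with $\min(\ell,B)\to\infty$ and $k/\min(\ell,B)\to\infty$,

$$\operatorname{diam}(M_I)/M=\exp\{-(1+o(1))\Psi(\ell,B)\}.$$

By part (i), the relative width can vanish only if both $\ell\to\infty$ and $\xi\to1$. If $\xi\downarrow1$ and $\ell/B\to\infty$, the condition on $k$ in part (ii) holds automatically, and

$$\operatorname{diam}(M_I)/M=(\log\xi)^{\frac4\pi\arctan\sqrt{a/b}\,+\,o(1)}.\tag{3}$$

### 4.2 Dependence-robust interval estimates

Fix $0<\alpha<1/2$. Call an interval *honest* if it covers $M$ with probability at least $1-\alpha$ at every admissible population. We construct one by testing each candidate size against Lemma 1.

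#### 4.2.1 Definition and algorithm

Let $N_{(r)}$ be the size of list $r$, and let $V_x$ be the number of units captured at least $x$ times. All of these counts are Poisson. Compute the following exact equal-tailed confidence intervals for their means:

- $[\underline m_r,\overline m_r]$ for $N_{(r)}$, with error probability $\alpha/(2k)$, for $r=1,\ldots,k$;
- $[\underline v_x,\overline v_x]$ for $V_x$, with error probability $\alpha2^{-x-1}$, for $x=1,\ldots,k$.

For a candidate size $\widetilde M>0$, put

$$\underline p=\frac{\min_r\underline m_r}{H\widetilde M},\qquad\overline p=\frac{H\max_r\overline m_r}{\widetilde M}.$$

Let $p^{[y]}$ be a vector with $y$ coordinates equal to $\overline p$ and $k-y$ equal to $\underline p$. Introduce nonnegative unknowns $\phi_0,\ldots,\phi_k$ and $\psi_0,\ldots,\psi_k$, and the linear forms

$$v_x=\sum_{y\ge x}\phi_y,\qquad\beta_j=\sum_{x=0}^k\binom xj\phi_x,\qquad u_j=\sum_{y=0}^ke_j(p^{[y]})\psi_y.$$

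Here $\phi$ represents the expected capture frequencies and $\psi$ represents the heterogeneity. The candidate is *accepted* if the following system has a solution:

$$\beta_0=u_0=\widetilde M,\qquad\underline v_x\le v_x\le\overline v_x\ \ (1\le x\le k),\qquad\xi^{-\binom j2}u_j\le\beta_j\le\xi^{\binom j2}u_j\ \ (1\le j\le\ell).\tag{4}$$

**Definition 1 (Linear programming confidence interval).** $CI_{\mathrm{LP}}$ is the smallest interval that contains all accepted candidates.

Each candidate requires one linear feasibility problem in $2k+2$ unknowns. The procedure does not use $a$ or $b$, and no polynomial degree has to be selected.

#### 4.2.2 Coverage and optimal length

**Theorem 2 (Finite-sample coverage).** Under Assumptions 1 and 2, for every $k$ and $M$,

$$\Pr(M_I\subseteq CI_{\mathrm{LP}})\ge1-\alpha.$$

A finite sample limits the number of moments that can be estimated. Define

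$$L=\min\Big\{\ell,\frac{\log n}{\log\log n}\Big\},\qquad K=\min(L,B).$$

By (2), $\Psi(L,B)$ is of order $K$. The next theorem is our main result.

**Theorem 3 (Optimal length).** Fix $a,b,c_0,c_1,H,\alpha$ and $\epsilon>0$. Consider a sequence of problems with $n\to\infty$ and $K\to\infty$.

(i) Suppose that the true population is admissible and balanced, with all exposures in $[a,b]$. Suppose also that $k/K\to\infty$ and $k^2/n\to0$. Then, with probability tending to one, every point of $CI_{\mathrm{LP}}$ is within

$$M\exp\{-(1-\epsilon)\Psi(L,B)\}$$

of $M$.

(ii) Suppose that the true population is standard and $b/a\le H$. Then, whatever the number of lists, every honest interval has length at least

$$M\exp\{-(1+\epsilon)\Psi(L,B)\}$$

with probability at least $1-2\alpha-o(1)$.

Both parts apply to every balanced standard population when $b/a\le H$ and $k$ is as in part (i). The optimality therefore holds at each such population, and not only in the worst case. Lemma 2 gives three explicit regimes.

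| Limiting resource | Condition | Optimal relative length |
|---|---|---|
| Accuracy of the bounds | $L/B\to\infty$ | $(\log\xi)^{\kappa+o(1)}$ |
| Order of the bounds | $L=\ell$ and $B\ge g_1L$ | $\exp\{-(g+o(1))\ell\}$ |
| Sample size | $L<\ell$ and $B\ge g_1L$ | $\exp\{-(g+o(1))\log n/\log\log n\}$ |

The exponent contains neither $H$ nor $\eta$. Overstating the heterogeneity by a fixed factor does not change it, and neither does knowing that the dependence is positive. The lists of a standard population are in fact independent, so part (ii) measures the cost of not being able to assume independence.

## 5 Numerical illustration

The table below evaluates the constants for several true ranges of exposure.

| $b/a$ | $\kappa$ | $2^{1/\kappa}$ | $e^g$ | $g/g_1$ |
|---|---|---|---|---|
| 2 | 0.784 | 2.4 | 5.83 | 0.669 |
| 3 | 2/3 | 2.8 | 3.73 | 0.574 |
| 10 | 0.390 | 5.9 | 1.92 | 0.343 |
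| 100 | 0.127 | 236 | 1.22 | 0.113 |

To leading exponential order, $2^{1/\kappa}$ is the factor by which $\log\xi$ must shrink to halve the interval in the first regime. Under homogeneity that factor is 2. Similarly, $e^g$ is the gain from each additional order in the second regime.

The last column controls the transition between regimes. In all four rows, (2) places $\Psi(L,B)$ between 85% and 100% of $\min(gL,\kappa B)$.

## 6 Discussion

Under homogeneity, one accurately known odds ratio nearly determines the population size. With continuously distributed heterogeneity, bounds on pairs leave a gap that no number of lists can close. Bounds of higher order narrow the gap, but only at the fractional rate (3). Approximate independence is thus a much weaker substitute for exact independence than the homogeneous model suggests.

Allowing for heterogeneity that is absent costs little by comparison. If all units have the same exposure, Theorem 3(i) applies with $a/b$ arbitrarily close to one. In the first regime the interval then has relative length at most $(\log\xi)^{1-o(1)}$, for any fixed $H$.

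The results have limitations. Coverage and Theorem 1(i) are nonasymptotic, but optimality concerns exponents in a limit with many lists. The $o(1)$ terms hide factors that depend on $H$ and may be large in a three-list study such as the one in Brussels. We have not evaluated the interval by simulation. When $k$ is of the same order as $K$, the lower bound remains valid, but we do not claim that it is attained. Between the explicit regimes, $\Psi$ is characterized by (1) and bounded by (2), but we have no closed form. Finally, we retain the assumptions of a closed population and error-free linkage.

# Supplementary Appendix: Proofs

Below, $c$ and $C$ denote positive constants that depend only on quantities held fixed.

## A.1 Lemma 1

*Proof.* Let $J$ contain $i\le\ell-1$ lists, and let $r\notin J$. Changing one coordinate of the pattern on $J$ multiplies the conditional odds of $S_r=1$ by a factor in $[1/\xi,\xi]$. The same is then true of the conditional probability.

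Any two of these conditional probabilities are therefore within a factor $\xi^i$ of each other, and $p_r$ is a weighted average of them. Hence $P(S_r=1\mid S_J=\mathbf 1)/p_r\in[\xi^{-i},\xi^i]$.

By the chain rule, the probability of appearing on $j\le\ell$ given lists is within a factor $\xi^{\binom j2}$ of the product of their marginal probabilities. Summing over all sets of $j$ lists proves the lemma. ∎

## A.2 Lemma 2

We use two classical inequalities. The first is Chebyshev's growth bound (Rivlin 1990). Let $q$ be a real polynomial of degree at most $d$ with $|q|\le1$ on an interval of length $h$. At a real point $z$ at distance $t$ from that interval,

$$|q(z)|\le T_d(1+2t/h)\le\exp\big(2d\sqrt{t/h}\big),\tag{A.1}$$

where $T_d$ is the Chebyshev polynomial.

The second is a case of the two-constants theorem (Ransford 1995). If $|q|\le1$ on $[\rho,1]$ and $|q|\le e^B$ on the unit disc, with $B<\infty$, then

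$$\log|q(z)|\le\frac{4B}\pi\arctan\sqrt{\frac{\rho-z}{1-\rho z}},\qquad0\le z\le\rho.\tag{A.2}$$

Indeed, the square root maps the disc slit along $[\rho,1)$ onto the right half-disc. There $\operatorname{Re}\arctan$ is bounded and harmonic, with boundary values $0$ on the diameter and $\pi/4$ on the arc. The maximum principle gives (A.2).

*Proof of Lemma 2.* The function $t\mapsto\log\Lambda_\rho(tL,tB)$ is nonnegative and nondecreasing. It is superadditive, because feasible polynomials can be multiplied. By Fekete's lemma, the limit (1) exists and equals the supremum over $t>0$. Monotonicity, homogeneity and $\Psi\ge\log\Lambda_\rho$ follow.

Since $\cosh g=(1+\rho)/(1-\rho)$, the upper bound in (2) follows from (A.1) and (A.2) at $z=0$.

For the lower bound, take $q(z)=T_d\{(1+\rho-2z)/(1-\rho)\}$ with $d=\lfloor\min(L,B/g_1)\rfloor$. Its zeros are positive, so its largest modulus on the disc is $q(-1)=\cosh(g_1d)\le e^B$. Also $q(0)=\cosh(gd)$. Applying this at $(tL,tB)$ and letting $t\to\infty$ proves (2).

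For the last claim, fix $\theta\in(0,1)$ and $1\le B<\infty$. For $|z|<1/\theta$, define

$$f(z)=\cosh\Bigg(\frac{4B}\pi\arctan\sqrt{\frac{\theta\rho-\theta z}{1-\theta^2\rho z}}\Bigg).$$

This expression is even in the square root, so $f$ is analytic, with real Taylor coefficients. We have $|f|\le e^B$, because $|\operatorname{Re}\arctan|<\pi/4$ in the unit disc. On $[\rho,1]$ the argument of $\cosh$ is imaginary, so $|f|\le1$ there.

By Cauchy's estimate, the $j$th coefficient of $f$ has modulus at most $e^B\theta^j$. A Taylor polynomial of degree at most $C_\theta B$ therefore approximates $f$ within one on the closed unit disc. Half of that polynomial is feasible for $\Lambda_\rho(C_\theta B,B)$. Letting $B\to\infty$ gives

$$\Psi(C_\theta,1)\ge\frac4\pi\arctan\sqrt{\theta\rho}.$$

Now let $\theta\uparrow1$ and use monotonicity, homogeneity and (2). ∎

## A.3 Lemma 3

Lemma 3 allows the range of exposures to be shortened slightly.

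**Lemma 3 (Continuity in the range).** For each $\epsilon>0$ there is a $\rho'\in(\rho,1)$ such that $\log\Lambda_{\rho'}(d,B)\le(1+\epsilon)\Psi(d,B)$ for all $d$ and $B$.

*Proof.* Let $\rho<\rho'\le(1+\rho)/2$, and let $q$ be feasible for $\Lambda_{\rho'}(d,B)$. By (A.1) and (A.2), on $[\rho,\rho']$ we have

$$|q|\le\exp\{C\min(d,B)\sqrt{\rho'-\rho}\}.$$

Dividing $q$ by the right side makes it feasible for $\Lambda_\rho(d,B)$. Since $\min(d,B)\le C\Psi(d,B)$ by (2), it suffices to take $\rho'$ close to $\rho$. ∎

## A.4 Lemma 4

Lemma 4 constructs the alternative populations used in both lower bounds.

**Lemma 4 (Indistinguishable populations).** Fix $\epsilon>0$. Let $\Pi$ be standard with $b/a\le H$, and let $d\ge1$ be an integer. For either sign, there is an admissible population $\Pi'$ with

$$\pm(M'-M)\ge cM\exp\{-(1+\epsilon)\Psi(d,B)\},\qquad\sum_{s\ne0}|m'_s-m_s|\le CM\sum_{j>d}\frac{(2b)^j}{j!}.$$

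The constants depend only on $a,b,c_0,\epsilon$. If $d=\ell$, we may take $m'_s=m_s$ for all $s\ne0$.

*Proof.* Take $\rho'$ from Lemma 3. Put $\theta=\sqrt{\rho/\rho'}$, so that $\rho<\theta^2<1$, and put $\Lambda=\Lambda_{\rho'}(d,B)\ge1$.

*Step 1: duality.* Give the real polynomials of degree at most $d$ the norm

$$\max\Big\{\sup_{[\rho',1]}|q|,\ \gamma\sup_{|z|=1}|q|\Big\}.$$

Evaluation at zero has norm $\Lambda$. By the Hahn–Banach and Riesz theorems, there are a real signed measure $\mu=\mu_+-\mu_-$ on $[\rho',1]$ and a complex measure $\sigma$ on the unit circle such that $\|\mu\|+\|\sigma\|\le1$ and

$$\frac{q(0)}\Lambda=\int q\,d\mu+\gamma\operatorname{Re}\int q\,d\sigma\qquad(\deg q\le d).\tag{A.3}$$

For complex $z$, define

$$P_z(s)=\prod_r(zw_r)^{s_r}(1-zw_r)^{1-s_r}.$$

For real $z\in[a,b]$ this is the law of a unit with exposure $z$, and $P_0$ is the point mass at the unobserved history. A superscript $J$ denotes the marginal table on the lists in $J$. Since $(1+x)/(1-x)\le e^{3x}$ for $0\le x\le1/2$, we have, with $A=e^{3b}$,

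$$|P_z^J(s)|\le AP_t^J(s)\qquad\text{whenever }|z|\le t\le b.\tag{A.4}$$

For $t\in[\theta b,b]$, define the signed tables

$$\Gamma_t=\gamma\operatorname{Re}\int P_{\theta tz}\,d\sigma(z),\qquad\Delta_t=\int P_{\theta tz}\,d\mu(z)+\Gamma_t-\frac{P_0}\Lambda.$$

By (A.4), $|\Gamma_t|\le AP_t$ and $|\Delta_t|\le2AP_t$ cell by cell. By (A.3), every marginal table of $\Delta_t$ on at most $d$ lists vanishes. In particular, its total mass is zero.

The coefficient of $z^j$ in the table $P_z$ has absolute sum at most $2^je_j(w)\le2^j/j!$. The terms with $j\le d$ cancel in $\Delta_t$ by (A.3), so

$$\sum_s|\Delta_t(s)|\le\sum_{j>d}(2b)^j/j!.\tag{A.5}$$

*Step 2: an exchange of units.* Put

$$\iota=(1-\theta)^2/5,\qquad\epsilon_1=1/(4A),\qquad\epsilon_2=\iota\epsilon_1/A.$$

Let $\chi=1$ if $d=\ell$, and let $\chi=0$ otherwise. Define

$$Q_t=P_t+\epsilon_1\gamma P_{\theta t}+\epsilon_2\Gamma_t-\chi\epsilon_2\Delta_t.$$

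Then $Q_t\ge(1-3A\epsilon_2)P_t>0$. Write $|Q_t|$ for its total mass, and consider the following exchange.

- Remove mass $1$ of the law $P_t$, mass $\epsilon_1\gamma$ of the law $P_{\theta t}$, and mass $\epsilon_2\mu_-(dz)$ of the laws $P_{\theta tz}$.
- Add mass $|Q_t|$ of the law $Q_t/|Q_t|$, and mass $\epsilon_2\mu_+(dz)$ of the laws $P_{\theta tz}$.

The product laws involved have exposures in $[\theta^2\rho'b,b]=[a,b]$. The exchange changes the full table of means by

$$\epsilon_2\{P_0/\Lambda+(1-\chi)\Delta_t\}.\tag{A.6}$$

*Step 3: admissibility of the new law.* Let $|J|\le\ell$. The term $\chi\Delta_t$ does not contribute to the marginal table on $J$. Also, (A.4) gives $|\Gamma_t^J|\le\gamma AP^J_{\theta t}$. Hence $Q_t^J=P_t^Jf$, where

$$f(s)=1+y(s)\{1+h(s)\},\qquad y(s)=\epsilon_1\gamma\frac{P^J_{\theta t}(s)}{P^J_t(s)}\in[0,\gamma/4],\qquad|h(s)|\le\iota.$$

Changing $s_r$ from $0$ to $1$ multiplies $y(s)$ by

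$$\vartheta_r=\theta\,\frac{1-tw_r}{1-\theta tw_r}\in(0,\theta].$$

Fix two lists $r,r'\in J$ and a pattern on the rest of $J$. Since $P_t$ is a product law, the conditional odds ratio under $Q_t$ is $f_{11}f_{00}/(f_{10}f_{01})$. We have $1\le f\le1+\gamma/2$, so this ratio is at most $e^\gamma\le\xi$. Writing $y=y_{00}\le1/4$ and expanding,

$$f_{11}f_{00}-f_{10}f_{01}\ge y\{(1-\vartheta_r)(1-\vartheta_{r'})-4\iota\}-4\iota y^2\ge y\{(1-\theta)^2-5\iota\}=0.$$

The odds ratio therefore lies in $[1,\xi]\subseteq[\eta,\xi]$.

Next take $J=\{r\}$ and $y=y_0$. Then

$$f_0-f_1\ge y(1-\theta-2\iota)\ge0,\qquad f_1-\vartheta_rf_0\ge1-\theta-2\iota\ge0.$$

So the odds of capture on list $r$ lie between those under $P_{\theta t}$ and under $P_t$. The capture probability is thus in $[\theta tw_r,tw_r]\subseteq[aw_r,bw_r]$. Both assumptions are preserved.

*Step 4: embedding the exchange in $\Pi$.* The exposures removed at scale $t$ are the image under $z\mapsto tz$ of a fixed measure on $[\rho,1]$ of mass at most $3$. After integration over $t\in[\theta b,b]$, they have a density of at most $3/\rho$, supported in $[a,b]$.

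We may therefore perform the exchange with weight $(c_0\rho/3)M\,dt$ without removing more mass than $\Pi$ contains. The result is an admissible population $\Pi'$. By (A.6), $M'-M=cM/\Lambda$. The remaining claims follow from Lemma 3, (A.5) and (A.6).

For the other sign, replace $\mu$, $\sigma$ and $1/\Lambda$ by their negatives throughout. ∎

## A.5 Theorem 2

*Proof.* With probability at least $1-\alpha$, all the Poisson intervals contain their means. Work on this event. Take any admissible population $\widetilde\Pi$ with the true observable means, and let $\widetilde M$ be its size.

The average of $p_r$ in this population is $\mathbb EN_{(r)}/\widetilde M$. By Assumption 2, every unit therefore has $p\in[\underline p,\overline p]^k$. Round each coordinate independently to $\underline p$ or $\overline p$, keeping its mean. Because $e_j$ is multilinear, the rounding preserves the mean of $e_j$.

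Let $\psi_y$ be the $\widetilde\Pi$-integral of the probability that exactly $y$ coordinates are rounded up. Let $\phi_x=\int P(X=x)\,d\widetilde\Pi$. Then $u_j=\int e_j(p)\,d\widetilde\Pi$, and (4) holds by Lemma 1. Thus every $\widetilde M\in M_I$ is accepted. ∎

## A.6 Theorem 3

*Proof of part (i).* Fix a small $\delta>0$. Stars denote true values:

$$v_x^*=\int P(X\ge x)\,d\Pi,\qquad\beta_j^*=\int\mathbb E\binom Xj\,d\Pi,\qquad u_j^*=\int e_j(p)\,d\Pi.$$

Eventually $\log\xi=e^{-B}\le e^{-K}$. Hence $\xi^{j^2}\to1$ uniformly over $j\le CK$.

*Step 1: accepted candidates are of order $M$.* For each true unit, balance and Lemma 1 give $\mathbb E\binom X2\ge c$. Lemma 1 also bounds the mean of

$$\binom X2^2=\binom X2+6\binom X3+6\binom X4.$$

By the Cauchy–Schwarz inequality, $P(X\ge2)\ge c$. Thus $v_2^*$ and $n=v_1^*$ are of order $M$. By balance, each list mean is of order $M/k$.

By Chebyshev's inequality, with probability $1-O(k^2/M)-O(1/K)$,

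$$|N_{(r)}-\mathbb EN_{(r)}|\le\tfrac12\mathbb EN_{(r)}\quad\text{for all }r,\qquad|V_x-v_x^*|\le\sqrt{2^xKv_x^*}\quad\text{for all }x.$$

The rest of the proof is deterministic on this event.

Let $\nu$ lie in the exact Poisson interval with error probability $\alpha'$ for a count $N$. Chebyshev's inequality gives $(N-\nu)^2\le2\nu/\alpha'$, and so $|\sqrt N-\sqrt\nu|\le\sqrt{2/\alpha'}$. Since $k^2/M\to0$, all $\underline m_r$ and $\overline m_r$ are of order $M/k$.

Take any accepted $\widetilde M$ and any solution of (4). The same inequality gives

$$\big|\sqrt{v_x}-\sqrt{v_x^*}\big|\le C\sqrt{2^xK}.\tag{A.7}$$

In particular, $\widetilde M\ge v_1\ge cM$. Also

$$cM\le v_2\le\beta_2\le\xi\widetilde M(k\overline p)^2/2\le CM^2/\widetilde M,$$

so $\widetilde M\le CM$. There is therefore a constant $c_2\ge\max(c_1,b,1/b)$ such that the box

$$\mathcal B=[1/(c_2k),\,c_2/k]^k$$

contains every $p^{[y]}$ and every true vector $p$.

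*Step 2: choice of a polynomial.* By Lemma 2, capping $L$ and $B$ at $C_\delta K$ leaves at least a fraction $1-\delta$ of $\Psi(L,B)$, provided $C_\delta$ is large. It suffices to argue along subsequences on which the two capped values, divided by $K$, converge. Let $(L_0,B_0)$ be $1-2\delta$ times their limit. Eventually $L_0K\le(1-\delta)L$ and $B_0K\le B$.

Let $q$ attain $\Lambda_\rho(L_0K/2,B_0K/2)$. Put $R(z)=q(z/b)^2$ and $D=\lfloor L_0K\rfloor+1$. Then $R$ is nonnegative on the real line and has degree less than $D$. By Lemma 2, eventually

$$R\le1\text{ on }[a,b],\qquad|R(z)|\le e^{B_0K}\text{ for }|z|\le b,\qquad\log R(0)\ge(1-4\delta)\Psi(L,B).\tag{A.8}$$

*Step 3: two nonnegative multilinear functions.* Put $h=c_2/k$. For $p\in[0,h]^k$, let $Z=h\sum_rI_r$, where the $I_r$ are independent Bernoulli variables with means $p_r/h$. Let $p^{(r)}$ be $p$ with its $r$th coordinate set to zero. Define

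$$F(p)=\mathbb ER(Z),\qquad G(p)=\frac1k\sum_r(c_2kp_r-1)F(p^{(r)}).$$

Both functions are symmetric multilinear polynomials of degree at most $D$. Both are nonnegative on all of $\mathcal B$, and

$$F(0)=R(0),\qquad G(0)=-R(0).$$

Write either function as $W=\sum_{j=0}^DW_je_j$. We claim that, uniformly over $p\in\mathcal B$ with $\sum_rp_r\in[a,b]$,

$$W(p)\le e^{o(K)},\qquad\sum_j|W_j|e_j(p)\le e^{B_0K+o(K)}.\tag{A.9}$$

For the first bound, note that at $p$ or $p^{(r)}$ the mean of $Z$ is within $h$ of $[a,b]$, and that $Z\in[0,c_2]$. Apply Hoeffding's inequality at the deviation $t=(K/k)^{1/4}$. Together with (A.1), it gives

$$\mathbb ER(Z)\le\exp\big(CK\sqrt{t+h}\big)+2\exp\big(CK-2\sqrt{kK}/c_2^2\big)\le e^{o(K)},$$

because $k/K\to\infty$. This proves the first bound for both $F$ and $G$.

For the second bound, Cauchy's estimate shows that the coefficient of $z^i$ in $R$ has modulus at most $e^{B_0K}b^{-i}$. The polynomial $p\mapsto\mathbb EZ^i$ has nonnegative coefficients, and

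$$\mathbb EZ^i\le(b+ih)^i.$$

To see this, expand $Z^i$ one index at a time. New indices contribute at most $\sum_rp_r\le b$ in total, and repeated indices contribute at most $ih$.

For $F$, the sum in (A.9) is therefore at most $D\exp(B_0K+D^2h/b)$, where $D^2h=o(K)$. For $G$ it is at most $c_2^2+1$ times this. The claim follows.

Apply (A.9) at $p=(b/k,\ldots,b/k)$, where $e_j(p)\ge(b/j)^j\ge(b/e)^j/j!$. This gives

$$|W_j|\le j!\,e^{CK}.\tag{A.10}$$

*Step 4: sampling error.* We show that

$$\sum_{j=1}^D|W_j|\,|\beta_j-\beta_j^*|=o(M).\tag{A.11}$$

Put $T=D+\lfloor\delta K/3\rfloor$. Eventually $T\le CK$ and $T\le(1-\delta/2)L\le\ell$. By the definition of $L$, we have $T!\le T^T\le n^{1-\delta/2}$. For $1\le j\le D$, split the identity

$$\beta_j=\sum_{x\ge j}\binom{x-1}{j-1}v_x$$

at $x=T$, and do the same for $\beta_j^*$.

For $j\le x\le T$, Lemma 1 gives $v_x^*\le\beta_j^*\le2Mb^j/j!$. By (A.7) and $n\le M$,

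$$j!\sum_{x=j}^T\binom{x-1}{j-1}|v_x-v_x^*|\le e^{CK}\big(\sqrt{Mj!}+j!\big)\le Me^{CK}n^{-\delta/4}.$$

For the remaining terms, note that $\binom yj\le\binom Tj\binom yT$ when $y\ge T$. By (4) and Step 1, $\beta_T\le2\widetilde Mc_2^T/T!$. Hence

$$j!\sum_{x>T}\binom{x-1}{j-1}v_x\le j!\sum_{y>T}\binom yj\phi_y\le j!\binom Tj\beta_T\le\frac{Me^{CK}}{\lfloor\delta K/3\rfloor!}.$$

The same bound holds for the starred terms, by Lemma 1. Since $K\to\infty$ and $K=o(\log n)$, these bounds and (A.10) prove (A.11).

*Step 5: conclusion.* Put $\gamma'=\xi^{D^2}-1\le CK^2e^{-B}$. By (4) and Lemma 1, for $1\le j\le D$,

$$|u_j-u_j^*|\le\gamma'\beta_j+|\beta_j-\beta_j^*|+\gamma'u_j^*\le2|\beta_j-\beta_j^*|+3\gamma'u_j^*.$$

Because $W$ is nonnegative on $\mathcal B$,

$$0\le\sum_y\psi_yW(p^{[y]})=\int W\,d\Pi+W_0(\widetilde M-M)+\sum_{j=1}^DW_j(u_j-u_j^*).$$

Using (A.9), (A.11) and $B_0K\le B$, we obtain

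$$-W_0(\widetilde M-M)\le Me^{o(K)}+o(M)+3\gamma'Me^{B_0K+o(K)}\le Me^{o(K)}.$$

Taking $W=F$ and then $W=G$ gives

$$|\widetilde M-M|\le Me^{o(K)}/R(0)$$

for every accepted candidate. Now apply (A.8), recall that $\Psi(L,B)\ge cK$, and choose $\delta<\epsilon/5$. ∎

*Proof of part (ii).* Fix a small $\delta>0$, and apply Lemma 4 with $\delta$ in place of $\epsilon$.

If $\ell\le\log n/\log\log n$, take $d=\ell=L$. The observable tables of $\Pi$ and $\Pi'$ then have the same distribution.

Otherwise, take $d=\lceil(1+\delta)L\rceil$. Then $d!=n^{1+\delta+o(1)}$ and $(2b)^d=n^{o(1)}$. Independence of the lists gives $M\le n/(1-e^{-a})$. Hence $\sum_{s\ne0}|m_s'-m_s|\to0$. This sum bounds the total variation distance between the two Poisson tables.

In either case, an honest interval contains both $M$ and $M'$ with probability at least $1-2\alpha-o(1)$ under $\Pi$. Eventually $d\le(1+2\delta)L$, so Lemmas 2 and 4 give

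$$|M'-M|\ge cM\exp\{-(1+\delta)(1+2\delta)\Psi(L,B)\}.$$

Since $\Psi(L,B)\to\infty$, a sufficiently small $\delta$ proves the claim. ∎

## A.7 Theorem 1

*Proof.* Part (i) is Lemma 4 with $d=\ell$. It also gives the lower bound in part (ii).

For the upper bound, note that multiplying $\Pi$ by a positive constant leaves $\operatorname{diam}(M_I)/M$ unchanged. Rescale each population in the sequence so that $L=\ell$ and $k^2/n\to0$.

For any $\epsilon>0$, the events in Theorem 2 and Theorem 3(i) then eventually occur together with positive probability. On their intersection,

$$\operatorname{diam}(M_I)/M\le2\exp\{-(1-\epsilon)\Psi(\ell,B)\}.$$

Neither side is random, so the inequality holds for all sufficiently late terms of the sequence. Since $\epsilon$ is arbitrary, part (ii) follows. ∎
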